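# The Approximation Threshold of Discrete Output Code Design

Claude

*Autonomous unpublished manuscript*

## Abstract

An output code combines $l$ binary classifiers into a classifier for $k$ classes. Crammer and Singer proved that choosing the best discrete code for given classifiers is NP-complete. We determine how well the problem can be approximated when some code classifies the whole sample correctly. For every fixed $k$, unless NP = RP, the best accuracy that can be guaranteed in polynomial time is
$$\frac1k\left(1+\Theta\left(\sqrt{\frac{\ln k}{l}}\right)\right),$$
where the constants depend on neither $k$ nor $l$. We prove both the hardness result and the matching algorithmic bound. When $k$ grows as a small power of $l$, the two bounds on the advantage over random guessing remain within a factor $O(\ln^2k)$. We also answer two questions of Crammer and Singer: code design is NP-complete for codes of logarithmic length, and so is adding one column to a given code.

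## 1 Introduction

A common way to learn with many classes is to train several binary classifiers and combine their predictions. In the output coding method of Dietterich and Bakiri [6] (see also [1]), each class owns a row of a sign matrix. An instance is assigned to the class whose row is nearest to the vector of binary predictions.

Crammer and Singer [4] asked how to choose the matrix once the binary classifiers are given. They proved that minimizing the number of training errors is NP-complete, already for two classes. Their theorem concerns the exact optimum, and it leaves room for an efficient algorithm that finds a nearly perfect code whenever a perfect one exists.

The strongest related results we know of concern halfspaces, since a code with two rows is a halfspace with weights in $\{-1,0,1\}$. Pitt and Valiant [19] showed that finding a consistent threshold function with $0/1$ weights is NP-hard. Guruswami and Raghavendra [13] and Feldman et al. [10] showed that it is NP-hard to find a halfspace of accuracy $1/2+\epsilon$ when one of accuracy $1-\epsilon$ exists. Feldman et al. [11] proved the same when the good hypothesis is a monomial. Stronger assumptions rule out even an inverse polynomial advantage [5, 20]. These gap results hold against all real weights, so they need noisy samples: without noise, linear programming finds a consistent halfspace. Cheraghchi et al. [3] nearly determined the approximation curve for majority constraints of large fixed arity, assuming the Unique Games Conjecture.

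In this paper we give matching bounds for noiseless samples and any fixed number of classes. In Sec. 3 we describe a deterministic polynomial time algorithm that beats random guessing by a factor $1+\Omega(\sqrt{\ln\min\{k,l\}/l})$. In Sec. 4 we prove our main result, that this advantage is optimal up to an absolute constant. The reduction is randomized. A deterministic version shows that it is NP-hard to distinguish accuracy $1$ from accuracy $1/k+o(1)$. In Sec. 5 we settle the questions on short codes and on the next column raised in the conclusions of [4].

Several ingredients come from earlier work. Rounding a linear program with a damped bias is used in [3]. The idea of turning many violated constraints into a deviation of order $\sqrt l$ appears in the discrepancy lower bound of Charikar, Newman and Nikolov [2]. Enforcing equalities along an expander is due to Papadimitriou and Yannakakis [18]. Our count of pivotal signs adapts the standard bound on the influence of monotone functions, and Kane [14] proved a related bound for intersections of halfspaces. Most of the additional work goes into the dependence on $k$.

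## 2 Discrete codes

We use the model of [4] and identify an instance with the vector of predictions of the $l$ binary classifiers. A sample is a list $S=((h_1,y_1),\dots,(h_m,y_m))$ with $h_i\in\{-1,+1\}^l$ and $y_i\in[k]=\{1,\dots,k\}$, where $k\ge2$. A code is a matrix $M\in\{-1,+1\}^{k\times l}$ with rows $M_r$. The *score* of class $r$ on $h$ is $M_r\cdot h$. Let $H(h)$ be the set of classes of highest score, or equivalently of smallest Hamming distance to $h$.

Ties are broken uniformly at random. An example $(h,y)$ thus earns *credit* $[\![y\in H(h)]\!]/|H(h)|$, where $[\![\cdot]\!]$ denotes an indicator. The *accuracy* $\xi_S(M)$ is the average credit. It is often convenient to break ties by adding to the scores independent *tie-breakers*, uniform on a common interval of length one.

A code with identical rows has accuracy $1/k$. We call $S$ *realizable* if some code has accuracy $1$. All scores have the parity of $l$, so such a code is a solution $U$ of the linear program
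$$U\in[-1,1]^{k\times l},\qquad U_{y_i}\cdot h_i-U_r\cdot h_i\ge2\quad\text{for all } i \text{ and } r\ne y_i. \tag{1}$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise. The published results that we use are stated in App. A as (F1)–(F5).

## 3 Finding a code that beats random guessing

Let $S$ be realizable and let $U$ be any solution of Eq. (1). Put
$$\eta=\sqrt{\ln\min\{k,l\}/l}\le1,\qquad \epsilon=c\eta,$$
where $c>0$ is a small absolute constant chosen at the end. We seek a code of accuracy at least $(1+\epsilon)/k$.

Rounding $U$ at random gives the correct class a constant lead against noise of order $\sqrt l$. This lead may be cancelled by unequal class frequencies or by the skewness of the noise. We first show that if either effect can be large, then a single column already solves the problem.

### 3.1 Codes that use one column

Let $p_r$ be the fraction of examples with label $r$, and define
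$$\mu_{r,j}=\frac1m\sum_{i:y_i=r}h_{i,j},\qquad \nu_{r,j}=\mu_{r,j}-\frac1k\sum_s\mu_{s,j}.$$
Consider a code whose rows agree outside column $j$, and whose column $j$ has $b\in\{-1,+1\}$ in row $r$ and $-b$ elsewhere. Its accuracy is
$$\frac{p_r+b\mu_{r,j}}2+\frac{1-p_r-b\sum_{s\ne r}\mu_{s,j}}{2(k-1)}=\frac1k+\frac{(k-2)(p_r-1/k)+bk\nu_{r,j}}{2(k-1)}.$$
We are done if one of these $2kl$ codes reaches $(1+\epsilon)/k$. We may therefore assume that
$$(k-2)(p_r-1/k)+k|\nu_{r,j}|\le2\epsilon\quad\text{for all } r,j. \tag{2}$$
Summing over $r$ gives $\sum_r|\nu_{r,j}|\le2\epsilon$. On the other hand, Eq. (1) gives
$$\sum_{r,j}U_{r,j}\nu_{r,j}=\frac1m\sum_i\Big(U_{y_i}\cdot h_i-\frac1k\sum_sU_s\cdot h_i\Big)\ge\frac{2(k-1)}k\ge1.$$
Hence $2\epsilon l\ge1$, and so $l\ge1/(2c)$. By taking $c$ small we may assume that $l\ge9^8$.

Set $a=k$ if $k\le9$, and $a=\min\{\lfloor k/2\rfloor,\lfloor l^{1/8}\rfloor\}$ otherwise. Let $A$ consist of the $a$ most frequent classes, which we call *active*, and let $n=k-a$. Then $a\le l^{1/8}$ and $\ln a=\Omega(\ln\min\{k,l\})$. Also, $a\ge5$ whenever $n>0$.

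For $k\ge3$ we claim that
$$kp_r\le1+6\epsilon\ \ (r\in[k]),\qquad kp_r\ge1-48\epsilon\ \ (r\in A),\qquad k|\nu_{r,j}|\le50\epsilon\ \ (r\in A). \tag{3}$$
The first bound follows from Eq. (2). For $k\le9$ it implies the second, because the frequencies sum to one. For $k\ge10$, the total shortfall of the frequencies below $1/k$ is at most $6\epsilon$, and at least $k/2$ classes are no more frequent than an active class. This gives $kp_r\ge1-12\epsilon$ for $r\in A$. The third bound follows from the second and Eq. (2). For $k=2$ the third bound follows from Eq. (2) alone.

### 3.2 Rounding the linear program

For $r\in A$ we draw the entries $M_{r,j}\in\{-1,+1\}$ independently, with mean $U_{r,j}/2$. We then choose a *host* $t\in A$ uniformly and give every inactive class the row $M_t$.

Fix $h$. For $r\in A$ let $Y_r$ count the coordinates on which $M_r$ agrees with $h$. It is a sum of independent Bernoulli variables with parameters $1/2+U_{r,j}h_j/4$, so its mean is $l/2+U_r\cdot h/4$. Its variance $\sigma_r^2\in[3l/16,l/4]$ does not depend on $h$. Its third cumulant is
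$$\kappa_r(h)=\sum_j\beta_{r,j}h_j,\qquad \beta_{r,j}=-\frac{U_{r,j}}2\Big(\frac14-\frac{U_{r,j}^2}{16}\Big).$$
Let $Z_r$ be $Y_r-\mathbf EY_r$ plus an independent tie-breaker from $[-1/2,1/2]$.

**Lemma 1** *There are numbers $q_r\ge0$, $g_{r,s}=g_{s,r}\ge0$ and $\lambda_{r,s}=O(l^{-3/2})$, indexed by active classes and independent of $h$, such that for all $r\in A$ and all $b_s\in[-1,1]$,*
$$\Pr[Z_r+b_s>Z_s\text{ for all }s\ne r]=q_r+\sum_{s\ne r}b_sg_{r,s}+\sum_s\lambda_{r,s}\kappa_s(h)+O(a^2/l).$$
*They satisfy $\sum_rq_r=1$, $\sum_r\lambda_{r,s}=0$ for each $s$, and $\sum_r\sum_{s\ne r}g_{r,s}=\Omega(\eta)$. If $a=2$ then both $q_r$ equal $1/2$.*

**Proof:** Let $F_s$ be the distribution function of $Z_s$, and let $G_s$ be that of $N(0,\sigma_s^2)$. For $1\le i\le5$, the $i$th derivative of $G_s$ has supremum norm $O(l^{-i/2})$ and $L_1$ norm $O(l^{-(i-1)/2})$. By (F1),
$$F_s(x)=G_s(x)-\tfrac16\kappa_sG_s'''(x)+O(1/l) \tag{4}$$
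whenever $x+\mathbf EY_s\in\mathbb Z+1/2$. Between these points $F_s$ is linear, and the approximating function has second derivative $O(1/l)$. Hence Eq. (4) holds for all $x$. By Taylor's formula,
$$F_s(x+b_s)=G_s(x)+\big[b_sG_s'(x)-\tfrac16\kappa_sG_s'''(x)\big]+O(1/l),$$
and the bracket is $O(l^{-1/2})$.

The required probability is $\int\prod_{s\ne r}F_s(x+b_s)\,dF_r(x)$. The integrand is monotone with values in $[0,1]$. Integration by parts therefore lets us replace $dF_r$ by $(G_r'-\frac16\kappa_rG_r'''')\,dx$ at a cost of $O(1/l)$. The correction $\kappa_rG_r''''$ has $L_1$ norm $O(l^{-1/2})$.

We now expand the product. Since $a\le\sqrt l$, the terms of order two and higher total $O(a^2/l)$. The remaining terms give the stated formula, with
$$q_r=\int G_r'\prod_{u\ne r}G_u,\qquad g_{r,s}=\int G_r'G_s'\prod_{u\ne r,s}G_u,$$
$$\lambda_{r,s}=-\frac16\int G_r'G_s'''\prod_{u\ne r,s}G_u\quad(r\ne s),\qquad \lambda_{s,s}=-\frac16\int G_s''''\prod_{u\ne s}G_u.$$
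The bound on $\lambda_{r,s}$ follows from the derivative bounds. Moreover,
$$\sum_r\lambda_{r,s}=-\frac16\int\Big(G_s'''\prod_{u\ne s}G_u\Big)'=0.$$

Let $W_r\sim N(0,\sigma_r^2)$ be independent. Then $q_r$ is the probability that $W_r$ is the largest, which proves both claims about $q_r$. Using $xG_r'=-\sigma_r^2G_r''$ and integrating by parts, we get
$$\mathbf E\max_rW_r=\sum_r\sigma_r^2\sum_{s\ne r}g_{r,s}.$$
The expected maximum of $a\ge2$ independent centered Gaussians of variance at least $3l/16$ is $\Omega(\sqrt{l\ln a})$. Since $\sigma_r^2\le l/4$, the last claim follows. ■

We now bound the expected credit of an example $(h,r)$ with $r\in A$. By Eq. (1), $\mathbf EY_r\ge\mathbf EY_s+1/2$ for every other active class $s$. Write $g_r=\sum_{s\ne r}g_{r,s}$. If $n=0$ we apply Lemma 1 with all $b_s=1/2$. If $n>0$ there are two cases.

- Suppose that $t\ne r$. The tie-breakers of the inactive classes exceed that of $t$ by at most one. We may thus apply the lemma with $b_t=-1/2$ and all other $b_s=1/2$. The average of $\sum_sb_sg_{r,s}$ over $t\ne r$ is $g_r/2-g_r/(a-1)\ge g_r/4$.
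- Suppose that $t=r$. The credit is at least $1/(n+1)$ times its value without the inactive classes, which we bound using all $b_s=1/2$.

For every $n\ge0$, the expected credit is therefore at least
$$\omega\Big(q_r+\frac{g_r}4+\sum_s\lambda_{r,s}\kappa_s(h)\Big)-O(a^2/l),\qquad \omega=1-\frac n{a(n+1)}\ge\frac45.$$

Next consider an example with an inactive label. If $w$ active classes attain the highest score, its credit averaged over the host is $w/(a(w+n))\ge1/(a(n+1))$. When $n>0$, Eq. (3) shows that these examples form a fraction at least $(n-6a\epsilon)/k$ of the sample. They contribute at least $(1-\omega-6\epsilon)/k$, a bound that is trivially valid for $n=0$ too. Summing over the sample,
$$k\,\mathbf E\,\xi_S(M)\ge\omega k\sum_{r\in A}p_r\Big(q_r+\frac{g_r}4\Big)+\omega k\sum_{s\in A}\sum_j\beta_{s,j}\sum_{r\in A}\lambda_{r,s}\mu_{r,j}+1-\omega-6\epsilon-O(a^3/l).$$

By Eq. (3) and Lemma 1, the first term is at least $\omega(1-48\epsilon)(1+\Omega(\eta))$. This also holds for $k=2$, since then $q_1=q_2$ and $g_1=g_2$. In the second term we may replace $\mu_{r,j}$ by $\nu_{r,j}$, because $\sum_r\lambda_{r,s}=0$. Its absolute value is then $O(a^2\epsilon/\sqrt l)=O(\epsilon)$. Finally, $a^3/l\le l^{-5/8}=O(c^{1/8}\eta)$. Thus, for a sufficiently small $c$,
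$$k\,\mathbf E\,\xi_S(M)\ge1+\Omega(\eta)-O(c^{1/8}\eta)\ge1+c\eta.$$

It remains to remove the randomness. We try every host and fix the entries one at a time, never decreasing the conditional expectation of the accuracy. These expectations can be computed exactly in polynomial time. The distribution of each $Y_s$ is a convolution. Given the score of the correct class, a dynamic program over the other rows finds, for each $w$, the probability that no class scores higher and exactly $w$ classes tie with it.

The algorithm returns the best of the one-column codes and, if $l\ge9^8$, the rounded code. This establishes our first result.

**Theorem 2** *There are an absolute constant $c>0$ and a deterministic algorithm, polynomial in $m$, $k$ and $l$, which on every realizable sample returns a code with*
$$\xi_S(M)\ge\frac1k\Big(1+c\sqrt{\ln\min\{k,l\}/l}\Big).$$

## 4 Finding a better code

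In this section we show that the advantage in Theorem 2 cannot be improved by more than a constant factor.

**Theorem 3** *There are an absolute constant $C$ and a randomized reduction which, given a Boolean formula $\Psi$ and $k\ge2$, runs in time polynomial in $|\Psi|$ and $2^k$ and outputs a sample $S$ with $k$ classes and $l\ge|\Psi|$ classifiers such that:*

1. *If $\Psi$ is satisfiable, then $S$ is always realizable.*
2. *Otherwise, with probability at least $1-e^{-kl}$, every code satisfies*
$$\xi_S(M)\le\frac1k\Big(1+C\sqrt{\ln k/l}\Big). \tag{5}$$

*A second reduction runs in time polynomial in $|\Psi|$ and $k$, and has the same properties with $C\ln^2k$ in place of $C$.*

An efficient algorithm that exceeds Eq. (5) on all realizable samples with large $l$ would put SAT in BPP, which implies NP = RP. Together with Theorem 2 this gives the threshold.

**Corollary 4** *Fix $k\ge2$ and assume that $\mathrm{NP}\ne\mathrm{RP}$. As $l$ grows, the best advantage over $1/k$ that a polynomial time algorithm can guarantee on realizable samples is $\Theta(\sqrt{\ln k}/(k\sqrt l))$, with constants independent of $k$.*

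Each example in the reduction consists of noise and a few altered coordinates that carry the label. The noise is a randomly signed sum of linear equations. A satisfying assignment yields a code whose rows all respond to the noise in the same way, so the altered coordinates decide the prediction. If there is no satisfying assignment, any two rows that respond differently to the alterations also respond differently to many of the equations. We need two lemmas.

### 4.1 A system of equations

**Lemma 5** *There are a constant $\delta\in(0,1)$, a constant $B$ that is a power of two, and a polynomial time map from formulas $\Psi$ to lists of homogeneous linear equations, with some unknowns designated as anchors, such that:*

*(a) Each equation has at most six unknowns, with coefficients $\pm1$. Each unknown occurs in an even number of equations, between $2$ and $B-2$.*

*(b) If $\Psi$ is satisfiable, there is a $0/1$ solution in which all anchors equal $1$.*

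*(c) Otherwise, any assignment from $\{-1,0,1\}$ that is nonzero on a fraction $\rho$ of the anchors violates a fraction at least $\delta\rho$ of the equations.*

**Proof:** First apply (F2) to $\Psi$. For each Boolean variable take unknowns $x,\bar x$ and the equation $x+\bar x=1$. For each clause with literals $\ell_1,\ell_2,\ell_3$ take new unknowns $y,\bar y,y',\bar y'$ and the equations
$$y+\bar y=1,\qquad y'+\bar y'=1,\qquad \ell_1+\ell_2+\ell_3-y-y'=1.$$
We call these the main equations. Their number $n_0$ is at most four times the number of clauses. A satisfying assignment extends to a $0/1$ solution.

Suppose that $\Psi$ is unsatisfiable, and take any assignment from $\{-1,0,1\}$. Declare $x$ true if its value is $1$. An equation $u+\bar u=1$ forces both unknowns into $\{0,1\}$. Hence a false clause violates one of its own three equations or the equation of one of its variables. Each equation is charged by at most five clauses, so at least $\delta_0n_0/20$ main equations fail.

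Now replace the right side of the $i$th main equation by a new anchor $a_i$. Add $a_i-a_j=0$ for each edge $\{i,j\}$ of the expander (F3) on $n_0$ vertices, omitting loops. Property (b) is clear.

For (c), suppose that $f$ anchors differ from the most common anchor value. One of the other two values is taken by at least $f/2$ and at most $n_0/2$ anchors. Therefore at least $f/2$ edge equations fail. If the most common value is $0$, then $f=\rho n_0$. Otherwise we may negate the assignment if necessary and assume that it is $1$. The number of failed equations is then at least
$$\max\{f/2,\ \delta_0n_0/20-f\}\ge\delta_0n_0/60.$$
There are $O(n_0)$ equations in all, which proves (c). Every unknown has boundedly many occurrences, so listing each equation twice gives (a). ■

### 4.2 Small perturbations of a maximum

The next lemma bounds the total gain when each class is allowed its own small perturbation of the scores. A union bound over pairs of classes would lose a power of $k$. We avoid this by showing that only a constant number of substantially different classes come close to winning at the same time.

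**Lemma 6** *Let $\alpha\ge1$ and let $\tau\ge1$ be an integer. Let $v_1,\dots,v_k\in\{-6,\dots,6\}^N$ be congruent modulo $2$, with Hamming distances $d(r,s)$. Let $\theta_1,\dots,\theta_k$ be reals no two of which differ by an integer. Put $X_r=\theta_r+v_r\cdot\zeta$, where $\zeta$ is uniform in $\{-1,+1\}^N$. Let $\Delta^1,\dots,\Delta^k$ be random vectors in $\{-2\tau,\dots,2\tau\}^k$, independent of $\zeta$, such that*
$$\Pr[\Delta^r_r\ne\Delta^r_s]\le\alpha\,d(r,s)/N+N^{-2/3}\quad\text{for all } r,s. \tag{6}$$
*Then*
$$\sum_r\Pr\big[r=\arg\max_s(X_s+\Delta^r_s)\big]\le1+O\big(\alpha\tau\sqrt{\ln k/N}+\alpha\tau^2k^9N^{-2/3}\big).$$

**Proof:** Join $r$ and $s$ if $d(r,s)\le N^{2/3}$, and call the connected components *clusters*. Distances within a cluster are at most $kN^{2/3}$. The *leader* of a cluster is its member with the largest $X_r$. Let $r^*=\arg\max_rX_r$. A *contender* is a leader with $X_r\ge X_{r^*}-4\tau$, and $R$ denotes the set of contenders. The clusters are fixed, while $r^*$ and $R$ depend only on $\zeta$.

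*Step 1: reduction to contenders.* Say that $r$ succeeds if it maximizes $X+\Delta^r$. If $r$ succeeds and $X_s>X_r$, then $X_s-X_r\le4\tau$ and $\Delta^r_r\ne\Delta^r_s$. For $r,s$ in the same cluster, Eq. (6) and (F4) bound the probability of this event by
$$\big(\alpha\,d(r,s)/N+N^{-2/3}\big)\cdot O\big(\tau/\sqrt{1+d(r,s)}\big)=O\big(\alpha\tau\sqrt k\,N^{-2/3}\big).$$
This accounts for the successes of non-leaders. A successful leader $r\ne r^*$ must be a contender with $\Delta^r_r\ne\Delta^r_{r^*}$. Conditioning on $\zeta$ and using Eq. (6), we bound the sum in the lemma by
$$1+\frac\alpha N\,\mathbf E\sum_{r\in R}d(r,r^*)+O(\alpha\tau k^3N^{-2/3}). \tag{7}$$

*Step 2: there are rarely eight contenders.* Fix eight classes from distinct clusters, and let $r,s$ be two of them. In each coordinate the vectors take at most seven values, so two of the eight agree. Hence one of the 28 pairs, say $r',s'$, agrees on a set $J$ of at least $N^{2/3}/28$ coordinates on which $v_r$ and $v_s$ differ.

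The event $|X_{r'}-X_{s'}|\le4\tau$ depends only on the signs outside $J$. By (F4) it has probability $O(\tau N^{-1/3})$. Given those signs, the event $|X_r-X_s|\le4\tau$ again has probability $O(\tau N^{-1/3})$. Both events occur if all eight classes are contenders. Thus
$$\Pr[|R|\ge8]=O(k^8\tau^2N^{-2/3}).$$

Call $\zeta$ *typical* if $|R|\le7$ and, for all $r,s$ in distinct clusters, at least $d(r,s)/4$ coordinates $e$ satisfy $(v_{r,e}-v_{s,e})\zeta_e<0$. By Hoeffding's inequality the second requirement fails with probability at most $k^2\exp(-N^{2/3}/8)$. Since $\sum_{r\in R}d(r,r^*)\le kN$, atypical signs contribute $O(\alpha\tau^2k^9N^{-2/3})$ to Eq. (7).

*Step 3: few signs are pivotal.* For $b\in\mathbb Z^k$ let $r_b=\arg\max_s(X_s+b_s)$. Let $I_b(\zeta)$ count the coordinates $e$ for which flipping $\zeta_e$ changes $r_b$.

Fix all signs except $\zeta_e$, and let $s^+$ and $s^-$ be the winners for $\zeta_e=+1$ and $\zeta_e=-1$. If they differ, adding the two inequalities between their scores gives $v_{s^+,e}>v_{s^-,e}$. By parity the difference is at least $2$. Therefore $\Pr[s^+\ne s^-]\le\mathbf E[\zeta_ev_{r_b,e}]$. Summing over $e$ and using the standard bound on a maximum of sub-Gaussian variables,
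$$\mathbf E\,I_b\le\mathbf E[v_{r_b}\cdot\zeta]\le\mathbf E\max_sv_s\cdot\zeta\le6\sqrt{2N\ln k}. \tag{8}$$

*Step 4: contenders produce pivotal signs.* Choose $b$ at random, constant on each cluster and independent of $\zeta$. Independently for each cluster, its value is $0$ with probability $1/2$ and is otherwise uniform in $\{0,4,\dots,4\tau-4\}$.

Fix a typical $\zeta$ with $|R|\ge2$, and let $r\in R$ maximize $d(r,r^*)$. The gap $X_{r^*}-X_r$ is not an integer, so some allowed value $b_0$ satisfies $0<X_{r^*}-X_r-b_0<4$. With probability at least $2^{-7}/\tau$, the cluster of $r$ receives $b_0$ and the clusters of all other contenders receive $0$. In that case $r_b=r^*$, since the remaining clusters trail by more than $4\tau$.

Flipping any sign with $(v_{r,e}-v_{r^*,e})\zeta_e<0$ raises $X_r-X_{r^*}$ by at least $4$, and so changes the winner. Thus
$$\mathbf E_b\,I_b(\zeta)\ge\frac{d(r,r^*)}{2^9\tau}\ge\frac1{6\cdot2^9\tau}\sum_{s\in R}d(s,r^*).$$
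The resulting inequality is trivial when $|R|=1$. By Eq. (8), typical signs contribute $O(\alpha\tau\sqrt{\ln k/N})$ to Eq. (7). ■

### 4.3 The reduction

**Proof of Theorem 3:** Take the system of Lemma 5. Disjoint repetition preserves its properties, so we may assume that it has at least $\max\{k^{60},|\Psi|\}$ equations. Make one copy of this system for every set $T$ in a family $\mathcal T$ of subsets of $[k]$, specified below. Let $N$ be the total number of equations.

Every unknown in every copy receives a *block* of $B$ columns. By (a), $N\le l\le3BN$. A block has $B$ *slots* in cyclic order, one for each equation that contains its unknown. The other slots are *spare*. Their number is even and positive, and we call half of them positive and half negative.

We generate a noise vector $z\in\{-1,+1\}^l$ as follows. Draw an independent uniform sign $\zeta_e$ for every equation $e$. Fill the slot of $e$ in the block of $u$ with $\zeta_e$ times the coefficient of $u$ in $e$. Fill the positive spare slots with $+1$ and the negative ones with $-1$. Finally, map the slots of each block to its columns by an independent uniform cyclic rotation.

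To generate an example, draw $z$, a uniform label $r$, and a uniform anchor of the system. To *raise* a copy means to flip the first negative spare slot in that anchor's block in the copy. To *lower* it means to flip the first positive spare slot. We obtain $h$ from $z$ by one of two schemes.

- *First reduction.* The family $\mathcal T$ consists of all subsets of $[k]$. Choose $T\ni r$ uniformly, raise copy $T$, and lower copy $T\setminus\{r\}$.
- *Second reduction.* The family consists of $\lceil\log_2k\rceil$ sets. The $i$th set contains the classes $s$ for which bit $i$ of $s-1$ is one. Raise every copy with $r\in T$ and lower all the others.

Let $\tau$ be the number of altered copies, so that $\tau=2$ or $\tau=\lceil\log_2k\rceil$. In both schemes $\tau\le k$, and given $r$ each copy is altered with probability $\tau/|\mathcal T|$. The sample consists of $m=k^3l^2$ independent examples $(h,r)$.

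*Completeness.* Let $w$ be the solution from (b). Give row $s$ the constant value $1-2w_u[\![s\notin T]\!]$ on the block of $u$ in copy $T$. The spare slots cancel and $w$ satisfies every equation, so all rows have the same score on $z$.

Raising copy $T$ adds $2$ to the scores of the classes in $T$ and subtracts $2$ from the others. Lowering does the opposite. In the first scheme the net change for class $s$ is $4[\![s=r]\!]$. In the second it is $2\tau$ for $s=r$ and at most $2\tau-4$ otherwise. Thus $r$ is always the unique winner.

*Soundness.* Let $\Psi$ be unsatisfiable and fix a code $M$. For $r\ne s$ let $\rho_{r,s}$ be the fraction of anchor blocks, over all copies, on which $M_r$ and $M_s$ differ.

Condition on the rotations and the tie-breakers. The score of $s$ on $z$, including its tie-breaker, has the form $X_s=\theta_s+v_s\cdot\zeta$. Here $v_{s,e}$ is a sum of one sign for each unknown of $e$, and $\theta_s$ collects the spare slots and the tie-breaker. These quantities almost surely meet the requirements of Lemma 6.

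For an example with label $r$ put $\Delta^r=M(h-z)$. This vector is independent of $\zeta$, and its entries are at most $2\tau$ in absolute value. Its entries $r$ and $s$ can differ only if the two rows differ on an altered block. Hence
$$\Pr[\Delta^r_r\ne\Delta^r_s]\le\tau\rho_{r,s}. \tag{9}$$

We next show that Eq. (6) holds for almost all rotations. Fix $r\ne s$. Mark one column in each block, choosing a column on which the two rows differ whenever there is one. The values of $(M_r-M_s)/2$ on the marked columns form an assignment from $\{-1,0,1\}$ to every copy. By (c), at least $\delta\rho_{r,s}N$ equations are violated.

An equation shares an unknown with at most $6B$ equations, itself included. We can therefore select at least $\delta\rho_{r,s}N/(6B)$ violated equations with pairwise disjoint unknowns. For each selected equation $e$, all its slots land on marked columns with probability at least $B^{-6}$, and then $v_{r,e}\ne v_{s,e}$. These events are independent. With $\delta_1=\delta/(12B^7)$, Chernoff's bound gives
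$$\Pr[d(r,s)<\delta_1\rho_{r,s}N]\le\exp(-\delta_1\rho_{r,s}N/4). \tag{10}$$

Set $\alpha=\tau/\delta_1$. Pairs with $\tau\rho_{r,s}\le N^{-2/3}$ always satisfy Eq. (6). By Eqs. (9) and (10), all other pairs satisfy it except with total probability at most $k^2\exp(-\delta_1N^{1/3}/(4\tau))$. Since $\tau\le k\le N^{1/60}$, this probability is $O(1/(k\sqrt N))$. For the same reason, $\tau^3k^9N^{-2/3}\le\tau^2/\sqrt N$. Lemma 6 now bounds the expected credit of a random example by
$$\frac1k\Big(1+O\big(\tau^2\sqrt{\ln k/l}\big)\Big).$$

By Hoeffding's inequality, $\xi_S(M)$ exceeds its expectation by more than $1/(k\sqrt l)$ with probability at most $e^{-2kl}$. A union bound over the $2^{kl}$ codes proves the theorem for both reductions. ■

Randomness is needed only for the precise rate.

**Theorem 7** *For every fixed $k\ge2$ it is NP-hard, under deterministic reductions, to distinguish realizable samples from samples on which every code has accuracy at most $1/k+2^{-\sqrt{\log_2l}}$.*

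**Proof:** In this proof constants may depend on $k$. Use the same construction, with $N$ sufficiently large. Draw the rotations from a 12-wise independent uniform family of polynomial size. Draw $\zeta$ from the generator (F5) with error $\gamma=2^{-2\sqrt{\log_2l}}$. The probability space now has polynomial size, and we let $S$ list all its outcomes. Completeness holds for every outcome.

For soundness, use the same tie-breakers on $z$ and on $h$. If the label $r$ wins on $h$ while $s\ne r$ wins on $z$, then $|(M_r-M_s)\cdot z|\le4\tau$ and the two rows differ on an altered block. The altered blocks are chosen independently of $z$, so
$$k\,\xi_S(M)\le1+\sum_{r\ne s}\tau\rho_{r,s}\Pr\big[|(M_r-M_s)\cdot z|\le4\tau\big].$$

Consider a pair with $\rho=\rho_{r,s}>0$. The events used for Eq. (10) are still pairwise independent. By Chebyshev's inequality, $d(r,s)\ge\delta_1\rho N$ except with probability $O(1/(\rho N))$. For fixed rotations, the event in the last display is a difference of two nested halfspaces in $\zeta$. By (F4) and (F5), its overall probability is $O(1/(\rho N)+1/\sqrt{\rho N}+\gamma)$. Multiplying by $\tau\rho$ and summing gives $\xi_S(M)\le1/k+O(N^{-1/2}+\gamma)$, which proves the claim for large $N$. ■

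## 5 Finding a short code and finding the next column

Crammer and Singer [4] found an optimal first column in polynomial time. They asked whether their algorithm extends to $l$ columns in time $O(2^l)$, and whether a further column can be found efficiently when the previous ones are given. Both answers are negative unless P = NP. For the first question we rule out even time $2^{O(l)}\mathrm{poly}(m,k)$. The two problems below are clearly in NP, and we reduce from NP-complete problems listed in [12].

**Theorem 8** *Given a sample and a rational number, it is NP-complete to decide whether some code has at least that accuracy, even when $l\le1+\log_2k$.*

**Proof:** We reduce from Exact Cover by 3-Sets. Let there be $n$ elements and $f$ triples, where $3$ divides $n$ and every element lies in a triple. Let $l\ge8$ be the least integer with $2^l\ge100fl^4$. Greedily choose one *center* in $\{-1,+1\}^l$ for each triple, with pairwise distances at least five. Designate three neighbors of each center as *ports*, one for each element of its triple. The $4f$ centers and ports are *special*, and all other points are *ordinary*. Special points of different triples are at distance at least three, so every point has at most four special neighbors.

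Create a class for each ordinary point and for each element. Then $k=2^l-4f+n\ge2^{l-1}$. Put $w_2=2f+1$ and $w_1=2(3fw_2+f)+1$. The sample contains:

- each ordinary point $w_1$ times, labeled by its own class;
- each port $w_2$ times, labeled by its element;
- each center once, labeled by the class of one of its ordinary neighbors.

We claim that an exact cover exists if and only if some code has total credit at least
$$w_1(2^l-4f)+w_2n+\frac{n/3}{l}+\frac{f-n/3}{l-3}. \tag{11}$$

$(\Rightarrow)$: Place the row of each ordinary class on its own point, and the row of each element on its port in the cover. The total credit equals Eq. (11).

$(\Leftarrow)$: A credit below $1$ is at most $1/2$. By the choice of $w_1$, every ordinary point must receive full credit. In particular, no class occupies an ordinary point other than its own.

Suppose that some ordinary points are unoccupied. Such a point has no occupied ordinary neighbor, since that would deny it full credit. These points therefore induce a subgraph of minimum degree at least $l-4$. A nonempty subgraph of the cube with minimum degree $d$ has at least $2^d$ vertices, by induction after splitting along a coordinate that is not constant on it. The classes of these points occupy distinct special points, so $2^{l-4}\le4f$, a contradiction. Every ordinary class thus occupies its own point.

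Each port now has an occupied ordinary neighbor. An element class earns $w_2$ if it is alone on one of its own ports, and at most $w_2/2$ otherwise. By the choice of $w_2$, the first case holds for every element. A center with $j$ occupied ports then earns $1/(l-3+j)$. This function is strictly convex in $j$, and the numbers $j$ sum to $n$. Hence Eq. (11) is reached only if every $j$ is $0$ or $3$, which gives an exact cover. ■

**Theorem 9** *Given a sample, all columns of a code except the last, and a rational number, it is NP-complete to decide whether some last column yields at least that accuracy.*

**Proof:** We reduce from Max Cut on a graph $(V,E)$. The classes are the vertices and the edges. Among the given columns, each vertex has four private columns and each edge has three. A private column is $+1$ in the row of its owner and $-1$ elsewhere.

For a vertex $v$ of an edge $e$, let $h_{v,e}$ be $+1$ exactly on the private columns of $v$ and $e$. Up to a common additive constant, it has $4$ agreements with row $v$, $3$ with row $e$, and at most $-3$ with any other row. Let $u$ be the last column and $x$ the output of the last classifier. On $(h_{v,e},x)$, classes $v$ and $e$ tie if $u_e=x\ne u_v$. Otherwise $v$ wins alone.

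For each edge $e=\{v,v'\}$ include the two vectors $(h_{v,e},\pm1)$ with label $v$ and the two vectors $(h_{v',e},\pm1)$ with label $e$. Their total credit is
$$\tfrac32+\tfrac12[\![u_v=u_e]\!]+\tfrac12[\![u_{v'}\ne u_e]\!].$$
The best choice of $u_e$ gives $5/2$ if $u_v\ne u_{v'}$, and $2$ otherwise. The optimal total credit is therefore $2|E|$ plus half the size of a maximum cut. ■

## 6 Conclusions and future research

We strengthened the NP-completeness of discrete code design to a tight approximation threshold. For a fixed number of classes, the existence of a perfect code lets an efficient algorithm gain $\Theta(\sqrt{\ln k}/(k\sqrt l))$ over random guessing, and no more unless NP = RP. On the same samples, Eq. (1) yields a perfect continuous code in polynomial time. This supports the move to continuous codes made in [4].

Two gaps remain. Our deterministic reduction rules out an advantage of $2^{-\sqrt{\log_2l}}$ but does not reach the optimal rate. When $k$ grows as a small power of $l$, our bounds differ by a factor $O(\ln^2k)$. It would also be interesting to find the exact leading constant.

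## A Results used in the proofs

**(F1) Refined normal approximation [16, 17].** Let $Y$ be a sum of independent Bernoulli variables with variance $\sigma^2\ge100$ and third cumulant $\kappa$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For every integer $j$, with $x=(j+1/2-\mathbf EY)/\sigma$,
$$\Pr[Y\le j]=\Phi(x)+\frac{\kappa}{6\sigma^3}(1-x^2)\varphi(x)+O(\sigma^{-2}).$$

**(F2) Gap 3SAT with bounded occurrences [9].** There are $\delta_0>0$ and a polynomial time map from formulas to 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. Satisfiable formulas map to satisfiable formulas. For an unsatisfiable input, every assignment falsifies a fraction at least $\delta_0$ of the output clauses.

**(F3) Expanders (see [7]).** For every $n$ one can construct in polynomial time a multigraph on $n$ vertices, of degree bounded by an absolute constant, in which every set of $j\le n/2$ vertices has at least $j$ outgoing edges.

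**(F4) Littlewood–Offord inequality [8].** If an integer vector $v$ has $d$ nonzero entries and $\zeta$ is a uniform sign vector, then $v\cdot\zeta$ lies in any given interval of length $L\ge1$ with probability $O(L/\sqrt{1+d})$.

**(F5) A generator for halfspaces [15].** For $\gamma\ge1/N$ there is a polynomial time generator with seed length $O(\log N+\log^2(1/\gamma))$ and output in $\{-1,+1\}^N$. Under it, the probability of every halfspace is within $\gamma$ of its probability under the uniform distribution.

## B Legend

| Symbol | Description | Section |
|---|---|---|
| $m,k,l$ | Numbers of examples, classes and classifiers | 2 |
| $\xi_S(M)$ | Accuracy of code $M$ on sample $S$ | 2 |
| $U$ | Solution of the linear program | 2 |
| $A,a$ | Active classes and their number | 3.1 |
| $B$ | Number of columns in a block | 4.1 |
| $N,\zeta$ | Number of equations and their random signs | 4.2 |
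| $d(r,s)$ | Hamming distance between $v_r$ and $v_s$ | 4.2 |
| $\tau$ | Number of altered coordinates in an example | 4.3 |
| $\rho_{r,s}$ | Fraction of anchor blocks on which two rows differ | 4.3 |
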